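# A CRITICAL KNOT RATIO FOR LOG-SPLINE INFERENCE ABOUT EXTREME QUANTILES

Claude

*Autonomous unpublished manuscript*

> Let a log-spline density of order $q\ge3$ with linear tails be fitted by maximum likelihood to a random sample of size $n$. The knots are order statistics whose ranks, counted from either end of the sample, grow with limiting ratio $R$. Stone proposed calibrating the resulting confidence bounds for extreme quantiles by simulation from a single reference distribution. It is shown that the validity of this method is governed by a critical ratio $R_q$. If $R<R_q$, the studentized estimate of the quantile of order $1-c/n$ has the same continuous limit distribution for all densities with tails of Gumbel type. The calibrated bounds are then asymptotically exact, even after a data-dependent transformation. If $R>R_q$, their coverage probability can be arbitrarily small and intermediate quantiles can be estimated inconsistently. The critical ratio is determined exactly and is very nearly $\exp(\pi\tan(\pi/2q))$. For cubic splines it is $3.67\ldots$.

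*AMS 2020 subject classifications.* Primary 62G32; secondary 62G07, 41A15.

*Key words and phrases.* Log-spline models, extreme quantiles, calibration, knot placement, Euler–Frobenius polynomials.

## 1. Introduction.

Consider a random sample of size $n$ from an unknown density $f$ on $\mathbb R$, with distribution function $F$ and quantile function $Q$. An upper confidence bound is wanted for $Q(p_n)$, where $p_n=1-c/n$ and $c>0$ is fixed. This quantile lies among or beyond the largest observations.

In the introduction to his paper on log-spline models, Stone (1990) describes the following procedure. After a data-dependent transformation, $\log f$ is modeled by a cubic spline. The knots are the sample minimum, the sample maximum and order statistics of prescribed ranks, and the spline is linear beyond the extreme knots. Maximum likelihood gives an estimate $\hat Q(p_n)$ and a standard error, which is computed as if the knots and the transformation were fixed. The confidence bound is

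$$\hat Q(p_n)+\kappa_n\,\mathrm{SE}(\hat Q(p_n)),\tag{1}$$

where $\kappa_n$ is chosen by simulation to give the desired coverage for exponential data. Stone reports satisfactory simulation results for other distributions. His theorems, which concern nonrandom knots on a compact interval, do not cover the procedure.

We ask when a multiplier calibrated on one distribution is asymptotically correct for the others. If (1) depended only on a fixed number of upper order statistics, extreme value theory would give the answer. But the log-spline estimate is global. Its likelihood equations form a chain, of unbounded length, that links the few observations in the tail to the many in the center. The question is whether errors die out as they travel along this chain.

The answer depends on the knots. Suppose that the ranks of successive knots, counted from the end of the sample, have limiting ratio $R$. For splines of order $q$ there is a critical value

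$$R_q\approx\exp\left(\pi\tan\frac{\pi}{2q}\right).$$

When $R<R_q$, the studentized estimate is asymptotically pivotal over all densities with tails of Gumbel type. Its limit is computed from a log-spline with infinitely many knots fitted to a Poisson process. The bound (1) is then asymptotically exact, although the randomness of the knots and of the transformation has been ignored. When $R>R_q$, there are densities with asymptotically exponential tails for which the coverage of (1) is as small as we please. For these densities $(1-\hat F)/(1-F)$ even fails to tend to 1 at intermediate quantiles, where the empirical distribution function is consistent in this sense.

The mechanism is as follows. In an exponential tail the knots are about $\log R$ apart, so the linearized likelihood equations form a recurrence with nearly constant coefficients. An error of alternating sign is multiplied by a factor $1/\zeta$ at each knot on its way toward the tail. We always have $1/\zeta<\sqrt R$, so sampling error, which is roughly $R^{-j/2}$ at the $j$th knot, dies out. Approximation error need not be that small, and it is amplified as soon as $\zeta<1$. The critical ratio is the value of $R$ at which $\zeta=1$.

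For cubic splines, $3.674<R_4<3.676$. The knot placement rule of Kooperberg and Stone (1992) has limiting ranks $1,5,21,85,\ldots$. Thus it has $R=4$ and lies just beyond the threshold, whereas the same rule with 3 in place of 4 is asymptotically valid. This is a statement about limits. At $R=4$ the amplification is only about 4% per knot, so there is no conflict with favorable simulations at moderate sample sizes.

The large-sample theory of log-spline densities has been developed on compact sets; see Stone (1990), Barron and Sheu (1991), Huang (2001), Stone and Huang (2002) and Hou, Zhao, Li and van der Laan (2026). Knots at order statistics with linear tails were studied numerically by Kooperberg and Stone (1991). We know of no earlier limit theorem for log-spline estimates of extreme quantiles. Inference from a fixed number of upper order statistics is treated by Weissman (1978) and Müller and Wang (2017). Breiman, Stone and Kooperberg (1990) compare calibrated tail procedures by simulation.

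In approximation theory, Shadrin (2001) proved that the least-squares projection onto splines is bounded in $L_\infty$ independently of the knots. Keryan and Passenbrunner (2020) extended this to continuous positive weights, with a bound depending on the weight. Kounchev and Render (2020) estimated projections onto exponential splines of order two under an exponential weight. A critical mesh ratio of a different kind occurs in cubic spline interpolation [Marsden (1974), de Boor (1976)].

Several ideas in the proofs are borrowed. The zero counting in Section 3 is in the tradition of cardinal $L$-splines [Micchelli (1976)]. Proving uniform invertibility by passing to local limits is the method of limit operators [Lindner (2006)]. Lemmas 6, 7 and 11 use Perron's approach to difference equations [see Pituk (2002)]. The decay of inverses of band matrices is due to Demko (1977), and Section 5 uses a simple form of the stratification method [Davydov, Lifshits and Smorodina (1998)].

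## 2. Statement of results.

Fix an integer $q\ge3$. For each $n$, let $1=r_{n1}<\cdots<r_{nK}=n$ be nonrandom integers, where $K=K_n$ and $r_{n,K+1-j}=n+1-r_{nj}$. Set $g_{nj}=r_{n,j+1}-r_{nj}$. We assume throughout that

$$r_{nj}=r_j\ \text{ for each $j$ and all large $n$},\qquad \lim_j r_{j+1}/r_j=R\in[1,\infty),\tag{2}$$

that

$$\max_j g_{nj}=o(n/\log n),\tag{3}$$

and that, as $n\to\infty$ and $j\to\infty$ with $j\le K/2$,

$$\frac{g_{n,j+1}/r_{n,j+1}}{g_{nj}/r_{nj}}\to1,\qquad \limsup\frac{r_{n,j+1}}{r_{nj}}\le R,\qquad \frac{g_{nj}}{\log r_{nj}}\to\infty.\tag{4}$$

The case $R=1$ allows polynomially growing ranks such as $r_j=j^2$. For an example with $R>1$, let $K$ be of order $n^\beta$ with $0<\beta<1$, and set

$$g_{nj}=\prod_{i=0}^{j-1}\max(R-i\varepsilon_n,1),\qquad j\le K/2.\tag{5}$$

Here $\varepsilon_n$ is determined by $r_{nK}=n$, and the ranks are then rounded. With $R=4$ this is the rule of Kooperberg and Stone (1992). Under (5), $\varepsilon_n$ is of order $1/\log n$, the largest gap is asymptotic to $n/K$, and $g_{n,j+1}/g_{nj}-r_{n,j+1}/r_{nj}\to0$ as $j\to\infty$. Conditions (2)–(4) follow.

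Let $t_j$ be the order statistic of rank $r_{nj}$. Set $I_0=(-\infty,t_1]$, $I_K=[t_K,\infty)$ and $I_j=[t_j,t_{j+1}]$ for $1\le j<K$. Let $\mathscr S$ consist of the functions in $C^{q-2}(\mathbb R)$ that are polynomials of degree less than $q$ on each cell $I_j$ and are linear on $I_0$ and $I_K$.

Let $\hat f$ maximize the likelihood among the densities whose logarithms lie in $\mathscr S$. It exists with probability 1 for all large $n$ (Lemma 3). Its distribution and quantile functions are denoted by $\hat F$ and $\hat Q$. The standard error $\mathrm{SE}$ of $\hat Q(p_n)$ is given by the delta method and the fitted information matrix, with the knots held fixed. Set

$$T_n=\frac{Q(p_n)-\hat Q(p_n)}{\mathrm{SE}},\qquad p_n=1-\frac cn.$$

For a continuous and positive density $f$ on $\mathbb R$, set $V(\ell)=Q(e^\ell/(1+e^\ell))$. A class of such densities is called *regular* if, for every sequence $f_n$ in the class,

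$$V_n'(\ell_n+u_n)/V_n'(\ell_n)\to1\tag{6}$$

whenever $u_n$ is bounded and either $u_n\to0$ or $|\ell_n|\to\infty$. A single density is regular if and only if $f(Q(p))/p$ and $f(Q(1-p))/p$ vary slowly as $p\to0$. This is the density form of attraction to the Gumbel law in both tails; see Sweeting (1985). The normal, logistic, Laplace and Gumbel densities are regular.

To allow for a preliminary transformation, let $Z$ have a continuous distribution. Consider a family of strictly increasing functions such that the densities of the transforms of $Z$ form a regular class. Given a sample from $Z$, choose one of these functions by any measurable rule based on the order statistics, and apply it to the sample. We call the result an *admissibly transformed sample*; $f$, $F$ and $Q$ then refer to the chosen transform of $Z$. For example, $Z$ may be gamma, Weibull or lognormal, and the functions may be $z^\gamma+\log z$ with $\gamma$ in a compact subset of $(0,\infty)$.

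The first theorem defines the critical ratio. Let $B$ be the B-spline of order $q$ with knots $0,1,\ldots,q$, and set

$$P_h(z)=\sum_{|l|<q}z^l\int B(x)B(x-l)e^{hx}\,dx,\qquad h\ge0.$$

**THEOREM 1.** (i) *The $2q-2$ zeros of $P_h$ are negative and simple, and $q-1$ of them lie on each side of $-e^{-h/2}$.*

(ii) *Let $-\zeta(h)$ be the largest zero below $-e^{-h/2}$. Then $\zeta$ is strictly decreasing and equals 1 at a unique point $h_q>0$, which is the smallest positive root of*

$$\sum_{m\ \mathrm{odd}}\big[m(m+ih/\pi)\big]^{-q}=0.\tag{7}$$

*The sum extends over the odd integers of both signs.*

(iii) $\displaystyle \pi\tan\frac{\pi}{2q}<h_q<\pi\tan\frac{\pi+4\cdot9^{-q}}{2q}.$

Set $R_q=e^{h_q}$. Then $R_3\approx6.1$, $R_4\approx3.67$, $R_5\approx2.78$ and $R_6\approx2.32$.

**THEOREM 2.** *Suppose that $R<R_q$. Let the sample be drawn from a density $f=f_n$ in a regular class, or let it be admissibly transformed.*

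(i) *If $k_n\to\infty$, then $\hat f/f$, $\hat F/F$ and $(1-\hat F)/(1-F)$ tend to 1 in probability, uniformly on $\{y:k_n\le nF(y)\le n-k_n\}$.*

(ii) *For each $c>0$, $T_n$ converges in distribution. The limiting distribution function $H_c$ depends only on $c$, $q$ and the sequence $(r_j)$.*

Given $0<\alpha<1$, let $\kappa_n$ be the $(1-\alpha)$-quantile of $T_n$ under a reference model.

**THEOREM 3.** *Suppose that $R<R_q$. Then $H_c$ is continuous for every $c>0$. If the actual model and the reference model are both as in Theorem 2, then*

$$P\big(Q(p_n)\le\hat Q(p_n)+\kappa_n\,\mathrm{SE}\big)\to1-\alpha.$$

*In particular, this convergence is uniform over every regular class.*

In the last theorem, the reference model is sampling from the two-sided exponential density $f_0(y)=e^{-|y|}/2$.

**THEOREM 4.** *Suppose that $R>R_q$, and let $\varepsilon>0$. There are a regular density $f$, with $f(y)/f_0(y)\to1$ as $|y|\to\infty$, and a number $\eta>0$ such that, for arbitrarily large values of $c$,*

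(i) $\displaystyle \limsup_n P\big(\hat Q(p_n)\le Q(p_n)-\eta\big)\ge1-\varepsilon$;

(ii) $\displaystyle \liminf_n P\big(Q(p_n)\le\hat Q(p_n)+\kappa_n\,\mathrm{SE}\big)\le\varepsilon$.

On the event in (i), the ratio $(1-\hat F)/(1-F)$ is at most $e^{-\eta}+o(1)$ at $Q(p_n)-\eta$. Letting $c\to\infty$ slowly along a suitable subsequence, we see that the conclusion of Theorem 2(i) fails for every rule with $R>R_q$.

The density in Theorem 4 is constructed for the purpose. We do not claim failure for a standard density or for small $c$. The case $R=R_q$ is left open.

## 3. Proof of Theorem 1.

For a nonempty finite list $\mathbf a$ of real numbers, set

$$\Phi_{\mathbf a}(x)=\sum_{m\ \mathrm{odd}}e^{i\pi mx}\prod_{a\in\mathbf a}(i\pi m+a)^{-1}.$$

This function is real and satisfies $\Phi_{\mathbf a}(x+1)=-\Phi_{\mathbf a}(x)$. It is continuous if the list has at least two entries. We write $\Phi_{\mathbf a,b}$ when $b$ is appended to the list.

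**LEMMA 1.** *If $\mathbf a$ has at least two entries and $\Phi_{\mathbf a}(0)=0$, then $\Phi_{\mathbf a,b}(0)$ is nonzero and its sign does not depend on $b$.*

**PROOF.** We show by induction that each $\Phi_{\mathbf a}$ is positive on some interval $(x_0,x_0+1)$. For a single entry $a$, the function equals $e^{-ax}/(1+e^{-a})$ on $(0,1)$.

Suppose that the claim holds for $\mathbf a$, and set $G(x)=e^{bx}\Phi_{\mathbf a,b}(x)$. Since $G'=e^{bx}\Phi_{\mathbf a}$, the function $G$ increases strictly on $[x_0,x_0+1]$. Also $G(x_0+1)=-e^bG(x_0)$. Hence $G(x_0)<0$, and $G$ has exactly one zero $x_1$ in this interval. It follows that $\Phi_{\mathbf a,b}>0$ on $(x_1,x_1+1)$.

Under the hypothesis of the lemma, $x_0$ is an integer. We have just seen that $\Phi_{\mathbf a,b}(x_0)<0$ for every $b$. □

The Laplace transform of the centered B-spline is $[2\sinh(s/2)/s]^q$. Expand the antiperiodic function $\sum_l(-1)^le^{u(x-l)}B(x-l)$ in its Fourier series and integrate against $B(x)e^{(h-u)x}$. This gives

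$$P_h(-e^{-u})=\Big[4e^{h/2}\cosh\frac u2\cosh\frac{h-u}2\Big]^q\,S(u,h),\tag{8}$$

where

$$S(u,h)=\sum_{m\ \mathrm{odd}}\big[(u-i\pi m)(h-u+i\pi m)\big]^{-q}.$$

Now $S(u,h)=(-1)^q\Phi_{\mathbf a}(0)$, where $\mathbf a$ consists of $q$ copies each of $-u$ and $h-u$. Therefore

$$\frac{\partial S}{\partial u}=(-1)^qq\,[\Phi_{\mathbf a,-u}(0)+\Phi_{\mathbf a,h-u}(0)],\qquad \frac{\partial S}{\partial h}=-(-1)^qq\,\Phi_{\mathbf a,h-u}(0).$$

By Lemma 1, every real zero $u$ of $S(\cdot,h)$ is simple and satisfies $du/dh>0$.

Up to a constant factor, $z^{q-1}P_0(z)$ is the Euler–Frobenius polynomial of degree $2q-2$, whose zeros are negative and simple [Schoenberg (1973)]. The set of $h\ge0$ for which all zeros of $P_h$ are negative is closed, because the extreme coefficients never vanish. It is relatively open, because negative zeros are simple. Hence it is $[0,\infty)$.

A change of variables gives $P_h(z)=P_h(e^{-h}/z)$, and clearly $S(h/2,h)>0$. This proves (i). It also shows that $\zeta$ is continuous and strictly decreasing, with $\zeta(0)>1$.

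Consequently $\zeta$ reaches 1, if at all, at the first $h$ for which $S(0,h)=0$. This equation is (7). With $\vartheta_m=\arctan(h/\pi m)$, it can be written as

$$\sum_{m=1,3,5,\ldots}m^{-2q}\cos^q(\vartheta_m)\cos(q\vartheta_m)=0.$$

The left side is positive when $q\vartheta_1\le\pi/2$. When $q\vartheta_1=\pi/2+2\cdot9^{-q}$, we have $\cos^q\vartheta_1\ge1-q\vartheta_1^2/2>0.58$, so the first term is less than $-1.15\cdot9^{-q}$. The other terms total at most

$$9^{-q}\sum_{m=3,5,\ldots}(3/m)^6<1.06\cdot9^{-q}.$$

This proves (ii) and (iii). □

## 4. Proof of Theorem 2.

The assumption $R<R_q$ is not used before Lemma 7.

From now on we reflect the data and work in the lower tail, keeping the notation $f$, $F$ and $Q$. Thus $T_n=(\hat x-Q(c/n))/\mathrm{SE}$, where $\hat x=\hat Q(c/n)$. This statistic is invariant under increasing affine changes of variable.

Let $E_1,E_2,\ldots$ and $E_1',E_2',\ldots$ be independent standard exponential variables. Given $n$, list the first $\lfloor(n+1)/2\rfloor$ of the $E_i$, followed by the first $\lceil(n+1)/2\rceil$ of the $E_i'$ in reverse order. Let $U_i$ be the $i$th partial sum of this list divided by its total. We may take the order statistics to be $Q(U_1),\ldots,Q(U_n)$. Let $N$ be their counting measure. The points $\xi_i=\log(E_1+\cdots+E_i)$ form a Poisson process with intensity $e^x$.

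Let $\Omega_0$ be the event that, for some $C$ and all $i\ge0$ and $l\ge1$,

$$|E_{i+1}+\cdots+E_{i+l}-l|\le C\Big[\sqrt{l\log(i+l+1)}+\log(i+l+1)\Big],\tag{9}$$

and that the same holds for the $E_i'$. By Bernstein's inequality and the Borel–Cantelli lemma, $P(\Omega_0)=1$.

Fix an outcome in $\Omega_0$ and a sequence $f=f_n$ from a regular class. The argument below is deterministic. The sequence $f_n$ may therefore depend on the outcome, which covers admissibly transformed samples.

The letter $C$ denotes positive constants that may depend on the outcome, on $q$ and on the ranks, but not on $n$, on other indices or on the sequence $f_n$. Inequalities are asserted for sufficiently large $n$, and how large may depend on that sequence.

Set $m_j=g_{nj}$ for $1\le j<K$ and $\lambda_j=\lambda_{K-j}=\log r_{n,j+1}$ for $1\le j\le K/2$. For $j=-1,0$, set $m_j=m_1$ and $\lambda_j=\lambda_1$. By (2) and (4), adjacent $m_j$ have bounded ratios, $|\lambda_{j+1}-\lambda_j|\le C$ and $\lambda_j\le Cm_j$. Also $\lambda_j/m_j\to0$ as $\min(j,K-j)\to\infty$. The total of the list above is $n+O(\sqrt{n\log n})$, so (3) and (9) give

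$$|nF(t_j)-r_{nj}|\le C\sqrt{r_{nj}\lambda_j},\qquad 1\le j\le K/2,\tag{10}$$

and

$$\sup_{x\in I_j}\big|N(t_j,x]-n[F(x)-F(t_j)]\big|\le C\sqrt{m_j\lambda_j},\qquad 1\le j<K.\tag{11}$$

**LEMMA 2.** (i) *There are increasing affine changes of variable, called tail coordinates, in which $nf$ and $nF$ tend to $e^x$ locally uniformly and the $i$th order statistic tends to $\xi_i$ for each $i$.*

(ii) *Let $j\to\infty$ with $j\le K/2$ and $\log(r_{n,j+1}/r_{nj})\to h$, so that $0\le h\le\log R$. Use the affine coordinate in which $t_j=0$ and $t_{j+1}=1$. Then $t_{j+i}\to i$ for each integer $i$, and $nf/m_j\to e^{hx}/\int_0^1e^{hy}dy$ locally uniformly. Also, $N/m_j$ converges vaguely to the measure with this density.*

**PROOF.** For (i), write the original variable as $V(-\log n)+V'(-\log n)x$. The conclusion follows from (6) and the fact that $nU_i\to e^{\xi_i}$.

For (ii), it follows from (4), (10) and (11) that $nF(t_j)/r_{nj}\to1$ and

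$$n[F(t_{j+i+1})-F(t_{j+i})]/m_j\to e^{ih}.$$

Set $\ell_i=V^{-1}(t_i)$. If $h>0$, then $\ell_j\to-\infty$ by (3), and $\ell_{j+i}-\ell_j\to ih$. By (6), the relative variation of $V'$ over this range tends to zero, which gives the first two assertions. If $h=0$, then $\ell_{j+i}-\ell_j\to0$. By (6), the relative variation of $f$ between $t_j$ and $t_{j+i}$ tends to zero, which again gives them. The last assertion follows from (11). □

Every sequence of indices has a subsequence covered by Lemma 2 or by its mirror image. We call the use of such subsequences *passing to local limits*. These limits do not depend on the sequence $f_n$, which is why the constants below do not.

We next choose a basis of $\mathscr S$. For $1\le j\le K-q$, let $B_j$ be the usual B-spline with knots $t_j,\ldots,t_{j+q}$. Define $B_0$ and $B_{-1}$ to equal 1 at $t_1$ and to vanish far to the right, with $B_0'$ a multiple of the B-spline of order $q-1$ on $t_1,\ldots,t_q$ and $B_{-1}''$ a multiple of the B-spline of order $q-2$ on $t_1,\ldots,t_{q-1}$. With $J=K-q+2$, define $B_{J-1}$ and $B_J$ symmetrically at the right end.

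These nonnegative functions form a basis, and $B_0+\cdots+B_{J-1}=1$. Those that do not vanish on a bounded cell $I_i$ have $i-q<j\le i$. They are linearly independent there, since their number, $\min(q,i+2,K-i+2)$, is the dimension of the restriction of $\mathscr S$ to $I_i$.

For $v=\sum v_jB_j$, write $\|v\|=\max_j|v_j|$ and $|v|_i=\max_{i-q<j\le i}|v_j|$. Passing to local limits shows that

$$C^{-1}|v|_i\le\max_{I_i}|v|\le C|v|_i,\qquad 1\le i<K.\tag{12}$$

Define $\sigma\in\mathscr S$ by taking its $j$th coefficient to be the $j$th coefficient of the linear function that agrees with $\log(nf)$ at the ends of $I_{\max(j,1)}$. By Lemma 2, $\log(nf)$ is uniformly within $o(1)$ of a linear function on any fixed number of adjacent bounded cells. Hence, by (12),

$$\max_{[t_1,t_K]}|\sigma-\log(nf)|\to0.\tag{13}$$

On a bounded cell $I_i$, the function $e^\sigma$ is within a constant factor of $m_i/(t_{i+1}-t_i)$. In tail coordinates, each coefficient of $\sigma-x$ with a fixed index tends to zero. In particular, the slope of $\sigma$ on $I_0$ tends to 1.

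**LEMMA 3.** (i) *The estimate $\hat f$ exists, and $\hat s=\log(n\hat f)$ is the unique solution in $\mathscr S$ of*

$$\int B_je^{\hat s}=\int B_j\,dN,\qquad -1\le j\le J.\tag{14}$$

(ii) *There is a function $\nu$ such that $\int B_j\nu=\int B_j\,dN$ for all $j$, $C^{-1}\le\nu e^{-\sigma}\le C$ on $\mathbb R$, and $|\nu/(nf)-1|\le C\sqrt{\lambda_i/m_i}$ on each bounded cell $I_i$.*

**PROOF.** Suppose that $s\in\mathscr S$ vanishes at every observation. Some bounded cell $I_j$ contains at least $q$ observations, so $s=0$ there. On $I_{j-1}$, $s$ is a multiple of $(x-t_j)^{q-1}$ and vanishes at $t_{j-1}$, so $s=0$ there too. Continuing in both directions, and using the continuity of $s'$ at the extreme knots, we get $s=0$.

Thus no nonconstant member of $\mathscr S$ is maximized at every observation. Equivalently, the sufficient statistic lies in the interior of its convex support. For a minimal exponential family with open natural parameter space, this implies that the maximum-likelihood estimate exists and solves the likelihood equations [Barndorff-Nielsen (1978), Theorem 9.13]. If $s$ and $s^*$ both solve (14), then $\int(s-s^*)(e^s-e^{s^*})=0$, so $s=s^*$. This proves (i).

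By (11) and integration by parts, every polynomial $p$ of degree less than $q$ satisfies

$$\Big|\int_{(t_i,t_{i+1}]}p\,(dN-nf\,dx)\Big|\le C\sqrt{m_i\lambda_i}\,\max_{I_i}|p|.$$

The polynomial $p_i$ representing this functional in $L_2(I_i,nf)$ is therefore bounded by $C\sqrt{\lambda_i/m_i}$. Choose a fixed $j_0$ such that this bound is at most $1/2$ for $j_0\le i\le K-j_0$ and such that $m_{j_0-1}>q$. On these cells set $\nu=(1+p_i)nf$.

It remains to treat the two ends. Use tail coordinates, and first consider the limiting knots and the limiting spline space restricted to $(-\infty,t_{j_0}]$. The functionals $s\mapsto\int s\varphi e^x$, with $\varphi$ bounded away from zero and infinity, form an open convex cone in the dual of this finite-dimensional space.

The functional $s\mapsto\sum_{i\le r_{j_0}}s(\xi_i)$ belongs to this cone. Otherwise separation would give a nonzero nonnegative $s$ vanishing at all these points, contrary to the argument of the first paragraph. Let $\varphi$ represent it, and extend $\varphi$ by 1 to the right.

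For finite $n$, the integrals of the $B_j$ against $\varphi e^\sigma$ and against $N$ over $(-\infty,t_{j_0}]$ differ by $o(1)$. The difference is removed by adding a uniformly small linear combination of the restrictions to $[t_1,t_{j_0}]$ of the $B_j$, $j<j_0$, since their Gram matrix has a nonsingular limit. This defines $\nu$ at the left end. The right end is treated in the same way. □

The next lemma localizes the error of the fit. Set $\phi(x)=\min(|x|,x^2)$.

**LEMMA 4.** *Let $s_0\in\mathscr S$ satisfy $\|s_0-\sigma\|\le1$ and agree with $\sigma$ on $I_0\cup I_K$. Set $w=e^{s_0}$ and $v=\hat s-s_0$. Then*

$$\int_{I_i}|e^v-1|w\le Cm_i\min(|v|_i,1),\qquad 1\le i<K.\tag{15}$$

*Given $\Lambda>1$, there are constants $\delta>0$ and $C$, depending also on $\Lambda$, with the following property. Suppose that $\Lambda^{-1}\le1+u\le\Lambda$ and that the numbers $\rho_j=\int B_j(e^v-1-u)w$ satisfy $|\rho_j|\le\delta m_j$. Then, for every $k$,*

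$$m_k\phi(v_k)\le C\sum_{i=0}^Ke^{-\delta|i-k|}\int_{I_i}u^2w+C\sum_{j=-1}^Je^{-\delta|j-k|}\frac{\rho_j^2}{m_j}.$$

**PROOF.** By (14) and the partition of unity, $\int_{I_i}e^{\hat s}\le Cm_i$. Together with (12), this gives (15).

Set $\chi_i=\exp(-\delta|i'-k|)$, where $i'$ is the point of $[0,J-1]$ nearest to $i$, and let $v^\chi=\sum\chi_jv_jB_j$. Then

$$\int v^\chi(e^v-1-u)w=\sum_j\chi_jv_j\rho_j.\tag{16}$$

On the two unbounded cells, $v^\chi=\chi_iv$. On a bounded cell $I_i$, we have $|v^\chi-\chi_iv|\le C\delta\chi_i|v|_i$. By (15) and the boundedness of $u$, replacing $v^\chi$ by $\chi_iv$ on this cell changes the left side of (16) by at most

$$C\delta\chi_i\Big[m_i\phi(|v|_i)+\int_{I_i}u^2w\Big].$$

The bounds on $1+u$ imply that $x(e^x-1-u)\ge\phi(x)/C-Cu^2$ for all real $x$, as one sees by treating $|x|\le\log(2\Lambda)$ and $|x|>\log(2\Lambda)$ separately. By Markov's inequality for polynomials, $|v|$ is at least half its maximum on a fixed fraction of each bounded cell. Hence $\int_{I_i}\phi(v)w\ge m_i\phi(|v|_i)/C$. Finally,

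$$|v_j\rho_j|\le\delta m_j\phi(v_j)+\rho_j^2/(\delta m_j).$$

Substitution in (16) yields

$$(C^{-1}-C\delta)\sum_{i=1}^{K-1}\chi_im_i\phi(|v|_i)\le C\sum_i\chi_i\int_{I_i}u^2w+\delta^{-1}\sum_j\chi_j\frac{\rho_j^2}{m_j},$$

with $C$ independent of $\delta\le1$. It remains to take $\delta$ small. □

We now describe the limiting problem. Let $\mathscr S_\infty$ be the space of splines of order $q$ with knots $\xi_{r_j}$, $j\ge1$, that are linear to the left of $\xi_1$. When discussing it we keep the symbols $t_j$, $B_j$ and $m_j$ for the limiting objects. Inequality (12) remains valid. So does Lemma 2(ii), with $nf$ replaced by $e^x$ and $h=\log R$, as one sees by taking $n$ very large relative to $j$.

Call $s\in\mathscr S_\infty$ a *fit* to $\xi=(\xi_i)$ if

$$\int B_je^s=\sum_iB_j(\xi_i)\quad\text{for all } j\ge-1,\qquad\text{and}\qquad\lim_{x\to\infty}[s(x)-x]=0.$$

**LEMMA 5.** *A fit to $\xi$ exists. Moreover, if $f=f_0$ and $v=\hat s-\sigma$, then for each fixed $k$ and all large $n$,*

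$$m_k\phi(v_k)\le C\lambda_k.\tag{17}$$

**PROOF.** Take $f=f_0$. Translation by $\log(n/2)$ gives tail coordinates in which $nf=e^x$ up to the median. For any fixed $D$, it follows from (3) and (10) that the cells $I_i$ with $i\le D\log n$ lie below the median. On these cells $e^\sigma=nf$.

Apply Lemma 4 with $s_0=\sigma$ and $1+u=\nu e^{-\sigma}$, so that $\rho_j=0$. By Lemma 3, $\int_{I_i}u^2w\le C\lambda_i$ for $i\le D\log n$, and $\int u^2w\le Cn$. Taking $D>2/\delta$ gives (17).

Along a subsequence, every $v_k$ converges. The limits tend to zero as $k\to\infty$, because $\lambda_k/m_k\to0$. Let $s$ be the corresponding limit of $\hat s$. By (14) and Fatou's lemma, $\int B_0e^s<\infty$, so $s$ has positive slope on $I_0$. Dominated convergence now lets us pass to the limit in (14). □

For $0<\varrho\le1$, let $\mathscr L_\varrho$ be the space of sequences $(a_i)_{i\ge0}$ with finite norm $\sup_i\varrho^{-i}|a_i|$. Let $\mathsf S$ be the shift, $(\mathsf Sa)_i=a_{i+1}$.

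**LEMMA 6.** *Let the real polynomial $P$ have $d$ zeros in $|z|<\varrho$ and none on $|z|=\varrho$. Then $a\mapsto(a_0,\ldots,a_{d-1};P(\mathsf S)a)$ is an isomorphism of $\mathscr L_\varrho$ onto $\mathbb R^d\times\mathscr L_\varrho$.*

**PROOF.** The operator $\mathsf S-z$ is invertible if $|z|>\varrho$. If $|z|<\varrho$, it is onto and its kernel is spanned by $(z^i)$. Thus $P(\mathsf S)$ is onto. Its kernel is the full solution space of the recurrence of order $d$ formed from the zeros in $|z|<\varrho$, and this space is parametrized by the first $d$ terms. □

For the rest of this section, $R<R_q$.

**LEMMA 7.** *Let $w$ be continuous and positive, with $\int_{-\infty}^0x^2w<\infty$ and $w(x)e^{-x}\to1$ as $x\to\infty$. If $a\in\mathscr S_\infty$ has bounded coefficients and $\int B_jaw=0$ for all $j$, then $a=0$.*

**PROOF.** After normalization, the equations form a linear recurrence for the $a_j$ whose coefficients tend to those of $P_h$, where $h=\log R$. By Theorem 1, there is a $\varrho<R^{-1/2}$ such that $P_h$ has $q-1$ zeros in $|z|<\varrho$ and its other zeros in $|z|>1$.

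Consider the map that sends $(a_{k+i})_{i\ge0}$ to its first $q-1$ terms and the left sides of the equations with $j\ge k+q-1$. For large $k$ it is a small perturbation of the map in Lemma 6, on $\mathscr L_1$ as well as on $\mathscr L_\varrho$. Hence it is an isomorphism on both. The given bounded solution therefore coincides with the solution in $\mathscr L_\varrho$ that has the same initial terms.

Thus $a_j=O(\varrho^j)$. Since $m_j\le r_{j+1}$ and $r_j^{1/j}\to R$, we have $\sum m_ja_j^2<\infty$. This justifies the computation $\int a^2w=\sum_ja_j\int B_jaw=0$. □

If $s$ and $s^*$ are two fits, Lemma 7 applies with $a=s^*-s$ and $w=\int_0^1e^{s+ta}\,dt$. The fit is therefore unique. We denote it by $s_\infty$ and the coefficients of $s_\infty-x$ by $v_j^\infty$.

The next lemma is the contraction principle applied to $d\mapsto d-A^{-1}\Psi(d)$.

**LEMMA 8.** *Let $\Psi$ be a continuously differentiable map from the ball $\|d\|\le b$ of a Banach space into another Banach space, and let $A$ be an isomorphism between these spaces with $\|A^{-1}\|\le M$. If $\|\Psi'(d)-A\|\le1/(2M)$ on the ball and $\|\Psi(0)\|\le b/(2M)$, then $\Psi$ has a zero of norm at most $2M\|\Psi(0)\|$.*

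For a spline $s$, let $A(s)$ be the band matrix with entries $m_j^{-1}\int B_jB_ke^s$. It acts on sequences with the maximum norm. Set $\tilde s=\sigma+\sum\tilde v_jB_j$, where $\tilde v_j=v_j^\infty$ for $j\le K/2$, and the remaining coefficients come in the same way, in reverse order, from the sequence $(E_i')$.

**LEMMA 9.** *We have $\|\hat s-\tilde s\|\to0$. The matrix $A(s_\infty)$ is invertible on bounded sequences, and $A(\hat s)^{-1}\to A(s_\infty)^{-1}$ entrywise.*

**PROOF.** Set

$$\Psi_j(d)=m_j^{-1}\int B_j\,(e^{\tilde s+d}\,dx-dN),\qquad d\in\mathscr S.$$

Then $\|\Psi(0)\|\to0$. Indeed, for fixed $j$ the limit of $\Psi_j(0)$ is zero because $s_\infty$ is a fit, and the same holds at the right end. When $\min(j,K-j)\to\infty$, the limit is zero by Lemma 2(ii), (13) and the fact that $\tilde v_j\to0$.

We have $\Psi'(d)=A(\tilde s+d)$. This derivative is bounded and Lipschitz on a ball of fixed radius, uniformly in $n$. On bounded cells this follows from (12). On $I_0$, in tail coordinates, $|d(x)|\le C\|d\|(1+|x|)$ and the slope of $\tilde s$ has a positive limit. The cell $I_K$ is similar.

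We claim that $\|A(\tilde s)^{-1}\|$ is bounded. If not, then along a subsequence there are vectors $a$ and indices $j$ with $\|a\|=|a_j|=1$ and $\|A(\tilde s)a\|\to0$. By symmetry, assume that $j\le K/2$, and pass to local limits.

If $j$ stays bounded, we get a nonzero bounded null vector of $A(s_\infty)$, contrary to Lemma 7. If $j\to\infty$, we get a nonzero bounded solution, on all the integers, of the recurrence with characteristic function $P_h$ for some $h\in[0,\log R]$. This is impossible, since $h<h_q$ and so $P_h$ has no zero on the unit circle. The claim follows.

By Lemma 8, $\Psi$ has a zero of norm $o(1)$. By Lemma 3(i), this zero is $\hat s-\tilde s$. In particular, $\|A(\hat s)^{-1}\|$ is bounded.

Finally, let $b$ be a bounded sequence, and apply $A(\hat s)^{-1}$ to its initial segment. Every coordinatewise limit point $a$ of the resulting vectors is bounded and solves $A(s_\infty)a=b$. By Lemma 7 there is only one such $a$. This proves the remaining assertions. □

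We now prove the theorem. By Lemma 9 and (13),

$$\lim_{j\to\infty}\limsup_n\max_{[t_j,\,t_{K+1-j}]}|\log(\hat f/f)|=0.$$

For fixed $j$, both $n\hat f$ and $nf$ have bounded mass outside this interval. This proves (i).

For (ii), the derivative of $\hat x$ in the direction $s\in\mathscr S$ is $-\mathrm{cov}(1_{(-\infty,\hat x]},s)/\hat f(\hat x)$, and the information in that direction is $n\,\mathrm{var}(s)$. Both are computed under $\hat f$. Consequently, with $\beta_j=\int_{-\infty}^{\hat x}B_je^{\hat s}$,

$$\mathrm{SE}^2=e^{-2\hat s(\hat x)}\Big(\Pi-\frac{c^2}n\Big),\qquad \Pi=\sum_{j,k}\beta_j\,\big(A(\hat s)^{-1}\big)_{jk}\,\frac{\beta_k}{m_k}.\tag{18}$$

Here $\Pi$ is the squared norm of the projection of $1_{(-\infty,\hat x]}$ onto $\mathscr S$ in $L_2(e^{\hat s})$. Hence, for every $j$,

$$\beta_j^2\Big/\int B_j^2e^{\hat s}\le\Pi\le c.\tag{19}$$

In tail coordinates, $Q(c/n)\to\log c$. By Lemma 9, $\hat x$ tends to the solution $x_\infty$ of $\int_{-\infty}^{x_\infty}e^{s_\infty}=c$. The sum in (18) has a bounded number of nonzero terms, and each converges. Thus $\mathrm{SE}$ tends to the number $\mathrm{SE}_\infty$ given by (18) with $s_\infty$ and $x_\infty$ in place of $\hat s$ and $\hat x$, and with $c^2/n$ omitted. This limit is positive by (19) with $j=0$. Therefore

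$$T_n\to(x_\infty-\log c)/\mathrm{SE}_\infty\quad\text{on }\Omega_0.$$

The limit is a function of $\xi$ that does not involve the sequence $f_n$. It is measurable, being the limit of $T_n$ under $f_0$. This proves (ii). □

## 5. Proof of Theorem 3.

Fix $c$ and a real number $\kappa$; constants may now depend on both. Set $W(\xi)=x_\infty-\kappa\,\mathrm{SE}_\infty$. We must show that $P(W=\log c)=0$.

Translating the whole Poisson process would translate $W$, but the translated law is singular with respect to the original one. We therefore translate finitely many points. Let $\xi(M,a)$ be the configuration obtained by subtracting $a$ from the first $r_M$ points of $\xi$. For small $|a|$ the order of the points is preserved, and (9) continues to hold with some constant.

**LEMMA 10.** *For each outcome in $\Omega_0$ there is an $M$ such that, for all sufficiently small $|a|$,*

$$|W(\xi(M,a))-W(\xi)+a|\le|a|/2.$$

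**PROOF.** We first record a fact about band matrices. Let $A$ and $A^{-1}$ be bounded in the maximum norm. Conjugating $A$ by the diagonal matrix with entries $e^{\delta|j-l|}$ changes it by $O(\delta)$, uniformly in $l$. For small $\delta>0$ it therefore remains invertible, and

$$|b_j|\le e^{-\delta|j-l|}\ \text{ for all } j\quad\text{implies}\quad|(A^{-1}b)_j|\le Ce^{-\delta|j-l|}\ \text{ for all } j.\tag{20}$$

This applies, with common constants, to $A=A(s_\infty)$ and to all nearby matrices of the same bandwidth.

Consider the configuration $\xi(M,a)+a$. Its first $r_M$ points are those of $\xi$, and its other points have been moved by $a$. Set $\epsilon=|a|/(t_{M+1}-t_M)$. Form the basis for the new knots, and use the coefficients of $s_\infty$ as a trial solution of the likelihood equations, the $j$th equation being divided by $m_j$.

The equations with $j\le M-2q$ are unchanged. So are those with $j\ge M+2q$, by translation invariance. In the remaining equations, the residuals and the changes in the rows of the Jacobian are at most $C\epsilon$, uniformly in large $M$. To see this, rescale $I_M$ to unit length. The nearby knots are then almost equally spaced, and the knots and points move by at most $\epsilon$. The B-splines are Lipschitz in their knots and argument and sum to 1, and neighboring coefficients of $s_\infty$ differ by a bounded amount.

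For small $\epsilon$, Lemma 8 gives an exact solution $s^*$ whose coefficients differ from those of $s_\infty$ by a sequence $d$ with $\|d\|\le C\epsilon$. Let $\bar A$ be the average of the Jacobian along the segment from $0$ to $d$. Then $-\bar Ad$ is the vector of residuals, so (20) gives

$$|d_j|\le C\epsilon e^{-\delta|j-M|}.$$

In particular $d_j\to0$, and so $s^*(\cdot+a)$ is the fit to $\xi(M,a)$. Thus $W(\xi(M,a))+a$ is the value obtained by applying the formulas that define $W$ to $s^*$.

The $j$th row of the Jacobian $A^*$ at $s^*$ differs from that of $A$ by at most $C\epsilon e^{-\delta|j-M|}$. From (20) and the identity $(A^*)^{-1}-A^{-1}=(A^*)^{-1}(A-A^*)A^{-1}$, each fixed entry of the inverse changes by $O(\epsilon e^{-\delta M})$.

For large $M$, the knots involved in $x_\infty$ and in the nonzero $\beta_j$ have not moved. Thus $W$ is a locally Lipschitz function of a fixed finite set of coefficients and of entries of the inverse. Therefore

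$$|W(\xi(M,a))+a-W(\xi)|\le C|a|e^{-\delta M}/(t_{M+1}-t_M).$$

If $R>1$, then $t_{M+1}-t_M\to\log R$. If $R=1$, then $t_{M+1}-t_M\ge1/(Cr_M)$ and $r_M^{1/M}\to1$. In both cases the right side is at most $|a|/2$ for large $M$. □

Let $\mathscr Z=\{\xi:W(\xi)=\log c\}$. Conditionally on the later points, the first $r_M$ points of $\xi$ have a joint density. By Fubini's theorem and Lebesgue's density theorem, for almost every $\xi\in\mathscr Z$ and every $M$, zero is a density point of $\{a:\xi(M,a)\in\mathscr Z\}$. By Lemma 10, zero is an isolated point of this set for some $M$. Hence $P(\mathscr Z)=0$, and $H_c$ is continuous.

It follows that the distribution functions of $T_n$, under the actual and the reference model, converge uniformly to $H_c$. The reference model gives $H_c(\kappa_n)\to1-\alpha$. The actual model then gives $P(T_n\le\kappa_n)\to1-\alpha$. □

## 6. Proof of Theorem 4.

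We continue to work in the lower tail. Let $h=\log R>h_q$ and $\zeta=\zeta(h)$. By Theorem 1,

$$R^{-1/2}<\zeta<1.$$

Choose $\varrho\in(\zeta,1)$ such that $P_h$ has exactly $q$ zeros in $|z|<\varrho$ and none on $|z|=\varrho$. Set $\tau_j=\log r_j$, and let $\bar B_j$ be the B-spline with the nonrandom knots $\tau_j,\ldots,\tau_{j+q}$.

We first construct an oscillation that satisfies the population likelihood equations and grows toward the tail. We then show that an arbitrarily small perturbation of the density, far from the tail, is enough to sustain it.

**LEMMA 11.** *There are $a_0>0$ and $k_0$ such that, for $0<a\le a_0$ and $k\ge k_0$, there is a spline $\theta=\sum_{j\ge k}\theta_j\bar B_j$ satisfying*

$$\int\bar B_j(e^\theta-1)e^x\,dx=0,\qquad j\ge k+q-1,$$

*and*

$$\sup_{i\ge0}\varrho^{-i}|\theta_{k+i}-a(-\zeta)^i|\le a.$$

*This supremum is $o(a)$ as $a\to0$ and $k\to\infty$.*

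**PROOF.** Divide the $j$th equation by $hr_j$. The left sides then define a continuously differentiable map of $(\theta_{k+i})_{i\ge0}\in\mathscr L_\varrho$ into $\mathscr L_\varrho$ that vanishes at zero. Since $\tau_{j+1}-\tau_j\to h$, its derivative tends in norm to $P(\mathsf S)$ as $k\to\infty$ and $\theta\to0$, where $P(z)=z^{q-1}P_h(z)$.

This operator annihilates $((-\zeta)^i)$. The value of the map at $(a(-\zeta)^i)$ is therefore $o(a)$. Adjoin the conditions $\theta_{k+i}=a(-\zeta)^i$ for $0\le i<q$, and apply Lemmas 6 and 8. □

**LEMMA 12.** *If $a_0$ is small enough and $k_0$ is large enough, then for each $L\ge k+4q$ there are a number $\theta'$ and a continuous function $\psi$ supported on $[\tau_{L-q},\tau_{L+2q}]$ with the following properties. Both are bounded in absolute value by $Ca\varrho^{L-k}$, with $C$ nonrandom. The spline $\bar\theta=\sum_{j=k}^L\theta_j\bar B_j+\theta'\bar B_{L+q}$ satisfies*

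$$\int\bar B_j(e^{\bar\theta}-1-\psi)e^x\,dx=0,\qquad j\ge k+q-1,\tag{21}$$

*and*

$$\int_{\tau_j}^{\tau_{j+1}}\psi e^x\,dx=0\quad\text{for all } j.\tag{22}$$

**PROOF.** For $j\ge k+q-1$, set $e_j=\int\bar B_j(e^{\bar\theta}-1)e^x\,dx$. By Lemma 11, $e_j=0$ unless $L-q+1<j<L+2q$. The sum of the $e_j$ is

$$O(a\varrho^{L-k}r_L)+\int\big(e^{\theta'\bar B_{L+q}}-1\big)e^x\,dx,$$

where the first term does not involve $\theta'$. We can therefore choose $\theta'=O(a\varrho^{L-k})$ so that $\sum e_j=0$. Each $e_j$ is then $O(a\varrho^{L-k}r_L)$.

On $[\tau_{L-q},\tau_{L+2q}]$, consider the B-splines that do not vanish there together with the indicators of the $3q$ cells. A continuous step function is constant. Hence the only linear relation among these functions is that the B-splines and the indicators both sum to 1. The integrals prescribed for $\psi e^x$ by (21) and (22) respect this relation, because $\sum e_j=0$.

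Discard one indicator. Take $\psi$ to be a linear combination of the remaining functions, multiplied by the distance to the nearest knot. After division by $r_L$, the weighted Gram matrix that determines the coefficients has a nonsingular limit as $L\to\infty$. This gives $\psi$ and its bound. □

We now construct $f$. Fix $a$, which will be specified below. Choose pairs $(k_l,L_l)$, $l\ge1$, such that every $k\ge k_0$ occurs infinitely often and $4q\le L_l-k_l\to\infty$. Let $\psi_l$ be the corresponding functions from Lemma 12, and set

$$f(y)=f_0(y)\Big[1+\sum_l\psi_l\big(y+\log(n_l/2)\big)\Big].$$

Starting from $n_0=2$, choose the increasing integers $n_l$ successively, so large that:

(a) $r_{n_l,j}=r_j$ for $j\le L_l+6q$;

(b) the $l$th term is supported to the left of the supports of the earlier terms and to the left of $-\log(n_{l-1}/2)-l$;

(c) $l\log(n_l)\max_jg_{n_l,j}\le n_l\pi_l$, where $\pi_l>0$ is the $f_0$-probability of the half-line lying to the left of the origin and of the supports of the earlier terms.

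Condition (c) can be met because of (3). By (22), $f$ is a continuous and positive density when $a$ is small. Since $\max|\psi_l|\to0$, we have $f/f_0\to1$ in both tails. Hence $f$ is regular.

The constants in Section 4 up to Lemma 5 depend on the outcome but not on the regular density. In particular, they do not depend on $a$. Choose a set $\Omega_1\subset\Omega_0$ of outer probability greater than $\max(1-\varepsilon,1-\alpha)$ on which the finitely many constants $C$ and $1/\delta$ that we need are bounded. From now on all constants are uniform on $\Omega_1$. If each outcome in $\Omega_1$ belongs to all but finitely many events of a sequence, then the lower limit of the probabilities of these events is at least the outer probability of $\Omega_1$.

Fix $k$, and let $n=n_l$, where $l\to\infty$ with $k_l=k$. Write $L=L_l$ and $\psi=\psi_l$, and use the tail coordinate $x=y+\log(n/2)$. By (b), (c) and (10), for any fixed $D$ and all large $l$,

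$$nf=(1+\psi)e^x\quad\text{on } I_i,\qquad 1\le i\le D\log n.\tag{23}$$

By (22), $nF(\tau_j)=r_j$ for $j\le L+6q$. So, for large $k$, (10) gives

$$|t_j-\tau_j|\le C\sqrt{j/r_j},\qquad k-2q\le j\le L+6q.\tag{24}$$

Let $\theta^*\in\mathscr S$ have the coefficients of $\bar\theta$ with respect to the actual basis $(B_j)$.

**LEMMA 13.** *There is a constant $C_1$ with the following property. Let $a$ be sufficiently small, let $b\ge0$, let $k$ be sufficiently large in terms of $a$ and $b$, and set $c=r_ke^b$. Then, for each outcome in $\Omega_1$ and all large $l$ with $k_l=k$,*

$$\int_{-\infty}^{\log c}\big|e^{\hat s}-e^{x+\theta^*}\big|\,dx\le C_1ar_ke^{b/2},$$

*and $|\hat s(x)-x|\le C_1a$ for $|x-\log c|\le1$.*

**PROOF.** Let $s_0$ have the coefficients of $x+\theta^*$ for $j\le L+4q$ and those of $\sigma$ for $j>L+4q$. By (23) and the definition of $\sigma$, we have $\|s_0-\sigma\|\le Ca$ and $s_0=\sigma$ on $I_0\cup I_K$. Also, $s_0=x+\theta^*$ on $I_i$ for $i\le D\log n$.

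Set $w=e^{s_0}$, $v=\hat s-s_0$ and $z=(e^{\theta^*}-1-\psi)e^x$. Define $u$ by $(1+u)w=\nu+z$. In the notation of Lemma 4, $\rho_j=-\int B_jz$. Since $|z|\le Caw$, the hypotheses of that lemma hold, with a fixed $\Lambda$, when $a$ is small.

By (23), $uw=\nu-nf$ on $I_i$ for $1\le i\le D\log n$. Thus $\int_{I_i}u^2w\le C\lambda_i$ for $0\le i\le D\log n$, while $\int u^2w\le Cn$.

The residual $\rho_j$ vanishes for $j\le k-q$ and for $j>L+3q$. For $k-q<j<k+q-1$ we have $\rho_j^2/m_j\le Ca^2r_k$. For the remaining $j$, the residual would vanish by (21) if the knots were the $\tau_i$. B-splines are Lipschitz in their knots when the spacings are bounded below, so (24) gives $\rho_j^2/m_j\le Cj$.

Take $D>2/\delta$. Since $\lambda_i\le C(i+2)$, Lemma 4 shows that, for each fixed $i\ge1$ and all large $l$,

$$m_i\phi(|v|_i)\le C(i+a^2r_k).$$

The cells meeting $(-\infty,\log c+1]$ have $i\le k+C(b+1)$, which is at most $a^2r_k$ for large $k$. For the bounded cells among them,

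$$\min(|v|_i,1)\le Ca\sqrt{r_k/m_i}.$$

Near $\log c$ the numbers $m_i$ are of order $c\ge r_k$. This gives the second assertion.

For the first assertion, use (15). The $m_i$ grow geometrically, so the sum of $\sqrt{m_i}$ over the cells in question is at most $C\sqrt c$. These cells therefore contribute at most $Ca\sqrt{r_kc}=Car_ke^{b/2}$. The cell $I_0$ contributes at most $C$, by (14). □

To see the effect of $\theta^*$, set

$$\Delta(b)=\int_0^b\sum_{i\ge0}(-\zeta)^iB(x/h-i)\,e^x\,dx.$$

By Lemma 11 and (24), for fixed $b$ and large $L-k$,

$$\int_{-\infty}^{\log c}(e^{\theta^*}-1)e^x\,dx=ar_k[\Delta(b)+o(1)]\tag{25}$$

as $a\to0$ and $k\to\infty$, uniformly on $\Omega_1$.

For $b\ge qh$ we have $\Delta'(b+h)=-\zeta R\,\Delta'(b)$. Hence, for a suitable constant $\Delta_0$,

$$\Delta(b+h)-\Delta_0=-\zeta R\,[\Delta(b)-\Delta_0].$$

The function $\Delta$ is not constant on $[qh,\infty)$, and $\zeta R>e^{h/2}$. Therefore $\liminf_{b\to\infty}e^{-b/2}\Delta(b)=-\infty$.

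Choose $b\ge0$ with $\Delta(b)\le-(C_1+2)e^{b/2}$. Next choose $a$ so small that Lemma 13 applies, that $C_1a\le\log2$ and that the term $o(1)$ in (25) is at most 1 in absolute value for large $k$. Lemma 13 and (25) then give

$$c-Cac\le\int_{-\infty}^{\log c}e^{\hat s}\le c-ar_k.$$

Decreasing $a$ if necessary, we may assume that $Ca\le1/2$. This fixes $a$, and with it $f$.

On $[\log c,\log c+1]$ we have $e^x/2\le e^{\hat s}\le2e^x$. Since $\int_{-\infty}^{\hat x}e^{\hat s}=c$, it follows that

$$\log c+\eta\le\hat x\le\log c+1,\qquad\text{where }\eta=ae^{-b}/5.$$

For large $l$ the true quantile is exactly $\log c$. The number $\eta$ does not depend on $k$, and the tail coordinate is a translation. This proves (i) for $c=r_ke^b$ and all large $k$.

Moreover, $\mathrm{SE}\le2/\sqrt c$ by (18) and (19). Hence, for each outcome in $\Omega_1$ and all large $l$ with $k_l=k$,

$$T_n\ge\eta\sqrt c/2.\tag{26}$$

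It remains to bound $\kappa_n$. Let the sample come from $f_0$, and let $c$ be large. Repeat the last two paragraphs of the proof of Lemma 13, using (17). For each outcome in $\Omega_1$ and all large $n$, we get

$$\Big|\int_{-\infty}^{\log c}e^{\hat s}-c\Big|\le C\sqrt{c\log c}$$

and $|\hat s(x)-x|\le\log2$ for $|x-\log c|\le1$. Thus $|\hat x-\log c|\le C\sqrt{(\log c)/c}$.

Apply (19) to the last $B_j$ whose support lies to the left of $\hat x$. Since $B_j\le1$,

$$\Pi\ge\int B_je^{\hat s}=\int B_j\,dN\ge c/C.$$

By (18), $\mathrm{SE}\ge1/(C\sqrt c)$, and so $|T_n|\le C\sqrt{\log c}$. The outer probability of $\Omega_1$ exceeds $1-\alpha$. Therefore

$$\limsup_n\kappa_n\le C\sqrt{\log c}.$$

For large $c$ this is smaller than the lower bound in (26), which proves (ii). □
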